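\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Gp}{\mathbb{G}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\hm}{\widehat m}
\newcommand{\hT}{\widehat\Theta_{0,\delta}}

\begin{document}

\title[A Short Proof for Inference on Sets]{Inference on Sets Defined by a Smooth
Inequality: A Short Proof of the Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chernozhukov, Kocatulum and Menzel obtained the limit laws of weighted likelihood ratio
and weighted Wald statistics for a set defined by one smooth inequality, and showed that
matching weights make the two statistics asymptotically equivalent. We give a short,
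self-contained proof of their theorem. One step along the gradient shows that the Wald
statistic is, up to a negligible error, a likelihood ratio statistic with a different
weight. A monotone sandwich then gives both limit laws, and conditioning shows that they
have no positive atoms. The proof uses no projections, Lagrange multipliers, localization
of maximizers or delta method, and it quotes no theorem on Gaussian suprema. It also shows
that the estimated inequality need not be smooth.

\medskip
\noindent\textbf{Keywords}: Confidence Set, Directed Hausdorff Distance, Error Bound,
Gaussian Process, Hansen-Jagannathan Set

\noindent\textbf{JEL classification}: C10, C12
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns confidence regions for a set of the form
\begin{equation}\label{set}
\Theta_0=\{\theta\in\Theta: m(\theta)\le 0\},
\end{equation}
where $\Theta\subset\mathbb R^k$ is compact and the smooth function $m$ is known only
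through an estimator $\hm$. \citet{CKM2012,CKM2015}, henceforth CKM, construct such regions
from two statistics. The likelihood ratio (LR) statistic measures how far $\hm$ rises above
zero on $\Theta_0$. The Wald (W) statistic measures how far points of $\Theta_0$ lie from
the estimated set $\{\hm\le0\}$. Their main result, Theorem 1, gives the limit laws of both,
and our purpose is to prove it more simply. The first example below recalls why the problem
matters, and the second contains the idea of the proof.

\subsubsection*{Example 1: Admissible Discount Factors}
Suppose that $N$ gross asset returns have mean $v$ and covariance matrix $\Sigma$. By
\citet{HJ1991}, the mean $\mu$ and standard deviation $\sigma$ of a stochastic discount
factor that prices these assets satisfy
\[
m(\mu,\sigma):=\big[(1_N-\mu v)'\Sigma^{-1}(1_N-\mu v)\big]^{1/2}-\sigma\le0 .
\]
Sample moments give $\hm$. A confidence region for $\Theta_0$ tells us which asset pricing
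models can be ruled out once the error in these moments is taken into account.

\subsubsection*{Example 2: An Affine Inequality}
If $\hm$ is affine on $\mathbb R^k$ with slope $p\neq0$, then $\{\hm\le0\}$ is a half-space,
and its distance from $\theta$ is exactly
\begin{equation}\label{half}
[\hm(\theta)]_+/\|p\|,\qquad\text{where }[x]_+=\max(x,0).
\end{equation}
So in this case the W statistic is an LR statistic with a rescaled weight. Formula
\eqref{half} holds at every $\theta$, whether or not it is close to the frontier.

\subsection{Overview}

CKM prove their theorem one statistic at a time.\footnote{Numbered statements of CKM, and
our description of their proof, refer to the 2012 arXiv version. We have not compared it
with the appendix of the journal version.} For the LR statistic they show that a maximizer
approaches the frontier, and then appeal to stochastic equicontinuity. For the W statistic
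they use three lemmas on the projection onto the estimated set: uniqueness, by a curvature
argument; consistency; and an expansion of the Lagrangian first-order conditions. They then
repeat the localization. Continuity of the limit laws is quoted from \citet{DLS1998}.

We instead compare the two statistics before taking any limit. Formula \eqref{half}, with
$p=\nabla m(\theta)$, stays correct up to $o_p(n^{-1/2})$ on all of $\Theta_0$. One
inequality follows from a step along the gradient, and the other from Cauchy--Schwarz. This
replaces the three lemmas and the second localization, and it proves the asymptotic
equivalence at once. A single statistic remains. It lies between two fixed continuous
functionals of $\sqrt n(\hm-m)$, so the ordinary continuous mapping theorem replaces the
first localization. Continuity of the limit law takes one more paragraph.

Other work offers routes to parts of the theorem. The LR limit, which is of the kind studied
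by \citet{CHT2007}, can be derived from directional differentiability of the supremum
together with the delta method for such maps; see \citet{S1991}, \citet{FS2019} and
\citet{CCR2020}. Related coverage results are in \citet{TRS2023}. For distances between
level sets and their estimates, the closest results are those of \citet{M1998},
\citet{CGW2017} and \citet{QP2019}, and the ratio of vertical error to gradient norm is
familiar from this literature. The last two papers treat kernel density estimators, using
reach and normal compatibility in one case and gradient integral curves in the other. For
convex sets, \citet{K2016} relates Wald and criterion-based statistics through support
functions. The proof below needs none of these tools.

The devices that we do use are classical, and our contribution is to show that together they
suffice. Bounding the distance to a feasible set by the violation of the constraint is the
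idea behind the error bounds of \citet{H1952} and \citet{R1976}. The penalized supremum in
our sandwich also appears in \citet[proof of Theorem 2.1]{CCR2020}, and we pass to its limit
by Dini's compactness argument. The absence of atoms for Gaussian maxima goes back to
\citet{Y1965,Y1968}. The conditioning by which we prove it is a standard one-dimensional
case of the stratification method described in \citet{DLS1998}.

Section 2 defines the statistics and states the results. Section 3 concludes. The Appendix
contains the complete proofs.

\section{Statistics and Limit Results}

\subsection{Basic Definitions}
We keep the notation of CKM. Let $d(\theta,A)=\inf_{\theta'\in A}\|\theta-\theta'\|$ and,
for a fixed $\delta>0$, let $\Theta^\delta=\{\theta\in\mathbb R^k:d(\theta,\Theta)\le\delta\}$.
The functions $m$ and $\hm$ and the weights below are defined on $\Theta^\delta$. The
frontier and the estimated set are
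\[
\partial\Theta_0=\{\theta\in\Theta:m(\theta)=0\},\qquad
\hT=\{\theta\in\Theta^\delta:\hm(\theta)\le0\}.
\]
Given estimated weights $\widehat s$ and $\widehat w$, the two statistics are
\[
\mathcal L_n=\sup_{\theta\in\Theta_0}
\left[\frac{\sqrt n\,\hm(\theta)}{\widehat s(\theta)}\right]_+^2,\qquad
\mathcal W_n=\sup_{\theta\in\Theta_0}
\left[\frac{\sqrt n\,d(\theta,\hT)}{\widehat w(\theta)}\right]^2 .
\]
A supremum of nonnegative quantities over the empty set is zero. Weak convergence,
$\rightsquigarrow$, is understood as in \citet{VW1996}. In particular, if an event is not
measurable, lower bounds refer to its inner probability and upper bounds to its outer
probability. We write $\|\cdot\|_\infty$ for the supremum norm on $\Theta^\delta$.

\subsection{The Limit Theorem for LR and W Statistics}
The assumptions are those of CKM.

\medskip
\noindent\textsc{Condition R.}
{\itshape
\begin{itemize}
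\item[(R.1)] $\Gn:=\sqrt n(\hm-m)\rightsquigarrow\Gp$ in $\ell^\infty(\Theta^\delta)$. The
process $\Gp$ is centered Gaussian, has almost surely continuous paths, and satisfies
$\inf_{\Theta^\delta}\Ep[\Gp^2(\theta)]>0$.
\item[(R.2)] The function $m$ and, almost surely, $\hm$ have continuous gradients on
$\Theta^\delta$, and $\|\nabla\hm-\nabla m\|_\infty=o_p(1)$. Moreover, $\nabla m$ is
Lipschitz and $\inf_{\Theta^\delta}\|\nabla m(\theta)\|>0$.
\item[(R.3)] $\|\widehat s-s\|_\infty=o_p(1)$ and $\|\widehat w-w\|_\infty=o_p(1)$ for
nonrandom, continuous, strictly positive functions $s$ and $w$ on $\Theta^\delta$.
\end{itemize}}

\begin{theorem}\label{main}\textbf{(The CKM Limit Theorem).} Let Condition R hold.
\begin{itemize}
\item[(i)] $\mathcal L_n\rightsquigarrow\mathcal L$ and
$\mathcal W_n\rightsquigarrow\mathcal W$, where
\[
\mathcal L=\sup_{\theta\in\partial\Theta_0}\left[\frac{\Gp(\theta)}{s(\theta)}\right]_+^2,
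\qquad
\mathcal W=\sup_{\theta\in\partial\Theta_0}
\left[\frac{\Gp(\theta)}{\|\nabla m(\theta)\|\,w(\theta)}\right]_+^2 .
\]
\item[(ii)] If $\partial\Theta_0\neq\emptyset$, the distribution functions of $\mathcal L$
and $\mathcal W$ are continuous on $(0,\infty)$. For $0<\alpha<1/2$, their
$(1-\alpha)$-quantiles lie in this interval.
\item[(iii)] If $\widehat w=s/\|\nabla m\|+o_p(1)$ uniformly on $\Theta^\delta$, then
$\mathcal W_n=\mathcal L_n+o_p(1)$. One such weight is
$\widehat w=\widehat s/\|\nabla\hm\|$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the Printed Statement]
Theorem \ref{main} differs from CKM's Theorem 1 in two places, and both changes are forced.
First, CKM leave it implicit that the frontier is nonempty. If it is empty, then
$\mathcal L=\mathcal W=0$ and the continuity claim fails.

Second, their last sentence gives the weight as $\|\nabla\hm\|/\widehat s$. This is a
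misprint for the reciprocal, which is what they use in their equation (2.13). To see that
it matters, take $\Theta=[-1,1]$, $m(\theta)=\theta$, $\hm(\theta)=\theta+Z/\sqrt n$ with
$Z\sim N(0,1)$, and $\widehat s=2$. Then $\mathcal L_n=[Z]_+^2/4$, while the printed weight
gives $\mathcal W_n=4[Z]_+^2$ with probability tending to one. \qed
\end{remark}

\begin{remark}[Why Projections Are Best Avoided]
Condition R does not make the projection onto $\hT$ unique with probability tending to one,
as CKM's Lemma 3 asserts. Take $\Theta=[-1,1]^2$, $m(x,y)=y$ and
$\hm(x,y)=y+h-|x|^{3/2}/n$, where $h=Z/\sqrt n$ and $Z\sim N(0,1)$. Conditions R.1 and R.2
hold. Suppose that $0<h<1$, an event whose probability tends to $1/2$. Points of $\hT$ with
$x=0$ have norm at least $h$. For small $x\ne0$, however, the point $(x,-h+|x|^{3/2}/n)$ of
$\hT$ has squared norm $h^2-2h|x|^{3/2}/n+O(x^2)<h^2$. By symmetry in $x$, the origin has at
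least two nearest points in $\hT$. Our proof never selects a nearest point, so the issue
does not arise. \qed
\end{remark}

The gradient of $\hm$ and the Lipschitz condition enter the argument through a single
remainder bound. That bound also follows from R.1, which gives a stronger result.

\begin{corollary}\label{rough}\textbf{(Limit Laws for Nonsmooth Estimators).}
Replace R.2 by the assumption that $m$ has a continuous, nowhere vanishing gradient on
$\Theta^\delta$. Then Theorem \ref{main} remains true, apart from its last sentence, which
refers to $\nabla\hm$. The estimator $\hm$ need not be continuous.
\end{corollary}

\subsection{Coverage of the Confidence Regions}
For completeness we record the consequence for inference, which is CKM's Theorem 2. Given
critical values $\widehat q_L$ and $\widehat q_W$, put
\begin{align*}
R_{LR}&=\{\theta\in\Theta:[\sqrt n\,\hm(\theta)/\widehat s(\theta)]_+^2\le\widehat q_L\},\\
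R_{W}&=\{\theta\in\Theta:[\sqrt n\,d(\theta,\hT)/\widehat w(\theta)]^2\le\widehat q_W\}.
\end{align*}

\begin{corollary}\label{cover}\textbf{(Asymptotically Exact Coverage).}
Assume Condition R, or its weaker form in Corollary \ref{rough}. Let
$\partial\Theta_0\ne\emptyset$ and $0<\alpha<1/2$. If $\widehat q_L$ and $\widehat q_W$ are
consistent for the $(1-\alpha)$-quantiles of $\mathcal L$ and $\mathcal W$, then each of
$R_{LR}$ and $R_W$ contains $\Theta_0$ with probability tending to $1-\alpha$.
\end{corollary}

\section{Conclusion}

To first order, the W statistic with weight $w$ is the LR statistic with weight
$\|\nabla m\|w$. This follows from an elementary inequality that holds at every point of
$\Theta_0$, so only one limit law has to be derived. Each assumption then has a separate
role. The nonvanishing gradient links the two statistics. Compactness and continuity give
the limit law. Gaussianity and positive variance are needed only to make the quantiles
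continuity points.

\appendix
\section{Proofs}

We use the following basic facts on weak convergence \citep[Sections 1.3--1.4]{VW1996}. It is
preserved by continuous maps and by adding $o_p(1)$ terms. For real variables,
$X_n\rightsquigarrow X$ implies $X_n=O_p(1)$,
\[
\liminf_n\Pp[X_n<x]\ge\Pp[X<x]\quad\text{and}\quad\limsup_n\Pp[X_n\le x]\le\Pp[X\le x].
\]
It is equivalent to $\Pp[X_n\le x]\to\Pp[X\le x]$ at every $x$ with $\Pp[X=x]=0$.

\subsection{Proof of Theorem \ref{main}}
Write $a(\theta)=\|\nabla m(\theta)\|$ and $c=\inf_{\Theta^\delta}a>0$. By R.3 we may assume
that $\widehat s\ge s/2$ and $\widehat w\ge w/2$, since this holds with probability tending
to one. For a positive weight $b$, define
\[
S_n(b)=\sup_{\Theta_0}\frac{[\sqrt n\,\hm]_+}{b},\qquad
S(b)=\sup_{\partial\Theta_0}\frac{[\Gp]_+}{b}.
\]
Thus $\mathcal L_n=S_n(\widehat s)^2$, $\mathcal L=S(s)^2$ and $\mathcal W=S(aw)^2$. Because
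$m\le0$ on $\Theta_0$,
\begin{equation}\label{bound}
\sup_{\Theta_0}\,[\sqrt n\,\hm]_+\le\|\Gn\|_\infty=O_p(1).
\end{equation}

\medskip
\noindent\textsc{Part 1.} (\textit{Reduction to One Statistic.}) Let $K$ be a Lipschitz
constant for $\nabla m$, and set
\[
r_n=\frac{\|\Gn\|_\infty+1}{c\sqrt n},\qquad
e_n=r_n\big(\|\nabla\hm-\nabla m\|_\infty+Kr_n\big).
\]
Then $r_n=O_p(n^{-1/2})$ and $e_n=o_p(n^{-1/2})$, so we may also assume that $r_n<\delta$
and $e_n\le n^{-1/2}$. Fix any $\theta\in\Theta_0$. The ball of radius $r_n$ about $\theta$
lies in $\Theta^\delta$, and the mean value theorem gives
\begin{equation}\label{linear}
|\hm(\theta+u)-\hm(\theta)-\nabla m(\theta)'u|\le e_n\qquad\text{for }\|u\|\le r_n .
\end{equation}

Take a step $u$ of length $t=([\hm(\theta)]_++e_n)/a(\theta)$ in the direction
$-\nabla m(\theta)$. By \eqref{bound}, $t\le r_n$, so \eqref{linear} gives
$\hm(\theta+u)\le\hm(\theta)-a(\theta)t+e_n\le0$. Hence $d(\theta,\hT)\le t$. Conversely, if
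$\theta+u$ is any point of $\hT$ with $\|u\|\le t$, then \eqref{linear} and Cauchy--Schwarz
give $[\hm(\theta)]_+\le a(\theta)\|u\|+e_n$. The infimum of $\|u\|$ over these points is
$d(\theta,\hT)$. The two bounds together say that
\begin{equation}\label{key}
\big|\,a(\theta)\,d(\theta,\hT)-[\hm(\theta)]_+\big|\le e_n
\qquad\text{for all }\theta\in\Theta_0 .
\end{equation}

Multiplying by $\sqrt n/(a\widehat w)$ and taking suprema gives
$\sqrt{\mathcal W_n}=S_n(a\widehat w)+o_p(1)$. Also, by \eqref{bound}, any two positive
weights satisfy $|S_n(b_1)-S_n(b_2)|\le\|\Gn\|_\infty\|1/b_1-1/b_2\|_\infty$. So R.3 yields
\begin{equation}\label{reduce}
\sqrt{\mathcal L_n}=S_n(s)+o_p(1),\qquad\sqrt{\mathcal W_n}=S_n(aw)+o_p(1).
\end{equation}
Under the hypothesis of (iii), R.3 forces $aw=s$. Since $S_n(s)=O_p(1)$, squaring
\eqref{reduce} gives $\mathcal W_n=\mathcal L_n+o_p(1)$. The weight
$\widehat s/\|\nabla\hm\|$ satisfies that hypothesis by R.2 and R.3. This proves (iii).

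\medskip
\noindent\textsc{Part 2.} (\textit{The Limit Law.}) From now on, $b$ is either $s$ or $aw$.
By \eqref{reduce}, claim (i) follows once we show that $S_n(b)\rightsquigarrow S(b)$. For
$\lambda=1,2,\dots$, define Lipschitz functionals on $\ell^\infty(\Theta^\delta)$ by
\[
F_\lambda(g)=\sup_{\Theta_0}\frac{[g+\lambda m]_+}{b},\qquad
F(g)=\sup_{\partial\Theta_0}\frac{[g]_+}{b}.
\]
We have $\sqrt n\,\hm=\Gn+\sqrt n\,m$, with $m\le0$ on $\Theta_0$ and $m=0$ on
$\partial\Theta_0$. Therefore
\[
F(\Gn)\le S_n(b)\le F_\lambda(\Gn)\qquad\text{whenever }\sqrt n\ge\lambda .
\]
For fixed $\lambda$, the outer terms converge weakly to $F(\Gp)=S(b)$ and $F_\lambda(\Gp)$.
So for every $x$,
\begin{equation}\label{sandwich}
\begin{split}
\Pp[F_\lambda(\Gp)<x]&\le\liminf_n\Pp[S_n(b)\le x]\\
&\le\limsup_n\Pp[S_n(b)\le x]\le\Pp[S(b)\le x].
\end{split}
\end{equation}

Suppose that $g$ is continuous and $F(g)<x$, so that $x>0$. The compact sets
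$\{\theta\in\Theta_0:g+\lambda m\ge xb\}$ decrease with $\lambda$. A point common to all of
them would have $m=0$ and $g\ge xb$, contradicting $F(g)<x$. So they are eventually empty,
and then $F_\lambda(g)<x$. As $F_\lambda$ is nonincreasing in $\lambda$ and at least $F$,
the left side of \eqref{sandwich} increases to $\Pp[S(b)<x]$ as $\lambda\to\infty$. Hence
$\Pp[S_n(b)\le x]\to\Pp[S(b)\le x]$ whenever $\Pp[S(b)=x]=0$. This proves (i).

\medskip
\noindent\textsc{Part 3.} (\textit{Absence of Atoms.}) Consider $V=\Gp/b$ on the nonempty
compact set $T=\partial\Theta_0$. Fix $\tau\in T$ and regress $V$ on the nondegenerate
normal variable $Z=V(\tau)$:
\[
V(\theta)=\beta(\theta)Z+U(\theta),\qquad\beta(\theta)=\Ep[V(\theta)Z]/\Ep[Z^2].
\]
By joint normality, the process $U$ is independent of $Z$. Centered normal variables that
tend to zero almost surely have variances tending to zero, so $V$ is continuous in mean
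square. Hence $\beta$ is continuous, and so are the paths of $U$. Since $\beta(\tau)=1$, we
have $\beta\ge1/2$ on a compact neighborhood $N$ of $\tau$ in $T$. Given $U$, the map
$z\mapsto\max_N(\beta z+U)$ is strictly increasing, so it takes a given value $x$ for at
most one $z$. Conditioning on $U$ therefore gives $\Pp[\max_NV=x]=0$. Finitely many such
neighborhoods cover $T$, and $\max_TV$ equals the maximum over one of them. So $\max_TV$
has no atoms.

It follows that $S(b)^2=[\max_TV]_+^2$ has no atom in $(0,\infty)$. Finally,
\[
\Pp[S(b)^2\le0]\le\Pp[V(\tau)\le0]=1/2<1-\alpha,
\]
so the $(1-\alpha)$-quantile is positive, by right continuity of the distribution function.
This proves (ii). \qed

\subsection{Proof of Corollary \ref{rough}}
By compactness, $c>0$ still holds. The discarded parts of R.2 were used only for the last
sentence of (iii) and to obtain \eqref{linear} with $e_n=o_p(n^{-1/2})$. Let $\omega(f,r)$
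be the supremum of $\|f(\theta)-f(\theta')\|$ over $\theta,\theta'\in\Theta^\delta$ with
$\|\theta-\theta'\|\le r$. Write $\hm=m+\Gn/\sqrt n$ and apply the mean value theorem to $m$
alone. This gives \eqref{linear} with
\[
e_n=r_n\,\omega(\nabla m,r_n)+n^{-1/2}\omega(\Gn,r_n).
\]
The first term is $o_p(n^{-1/2})$ because $\nabla m$ is uniformly continuous. For the
second, fix $r,\epsilon>0$. The map $\omega(\cdot,r)$ is continuous on
$\ell^\infty(\Theta^\delta)$ and $r_n=o_p(1)$, so
\[
\limsup_n\Pp[\omega(\Gn,r_n)\ge\epsilon]\le\Pp[\omega(\Gp,r)\ge\epsilon].
\]
The right side tends to zero as $r\downarrow0$, since $\Gp$ has uniformly continuous paths.
Thus $e_n=o_p(n^{-1/2})$, and the rest of the proof is unchanged. \qed

\subsection{Proof of Corollary \ref{cover}}
Let $q$ be the $(1-\alpha)$-quantile of $\mathcal L$. The event $\Theta_0\subseteq R_{LR}$
is the event $\mathcal L_n-(\widehat q_L-q)\le q$. The left side of this inequality
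converges weakly to $\mathcal L$, which has no atom at $q$ by (ii). So the probability
tends to $\Pp[\mathcal L\le q]=1-\alpha$. The same argument applies to $R_W$. \qed

\end{document}
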